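\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Contraction of continuous switched systems on compact sets:\\ the case of a nonpositive matrix measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A piecewise-smooth continuous system is known to contract when a common matrix measure is uniformly negative on the Jacobians of its modes. We assume only that the measure is nonpositive and that no single mode keeps the length of an infinitesimal displacement constant over an interval of time. We work on compact sets, with bounded inputs and with modes and Jacobians that are bounded and uniformly continuous. The second assumption is also imposed on limits of time translates of the modes. If the switching manifolds meet transversally, trajectories still converge exponentially towards each other, whatever the norm. For arbitrary switching sets they converge uniformly, at the rate $O(1/t)$ if the norm is quadratic. Piecewise linear examples show that exponential convergence can then fail, and that no larger power of $1/t$ is valid in all dimensions. As an application, we obtain a necessary and sufficient convergence test for continuous piecewise affine systems that are nonexpansive in a quadratic or polyhedral norm.
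\end{abstract}

\section{Introduction}
Saturations, dead zones and one-sided dampers lead to vector fields that are continuous but only piecewise smooth (PWSC). A basic question about such a system is whether it forgets its initial condition. For smooth systems, contraction theory answers this question through the matrix measure of the Jacobian \cite{LS,RBS}. Di Bernardo, Liuzza and Russo \cite{BLR,BLR14} showed that for PWSC systems the test can be carried out one mode at a time: if one measure is uniformly negative for all modes, trajectories converge exponentially towards each other. For piecewise affine systems and quadratic norms see also \cite{PPWN}.

Their theorem has since been extended to locally Lipschitz fields \cite{DPB}, to Filippov systems with two modes \cite{FHB} or several \cite{LBS}, and to hybrid systems \cite{BLC}. Multiple norms are used for time-dependent switching in \cite{LB}. In these results the decay comes from a strictly negative measure, pointwise or on average, or from contracting resets. In many models, however, the natural norm is an energy or a total mass, and dissipation acts on only a few components. The measure is then zero.

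For \emph{smooth} systems this situation is addressed by the invariance principle of \cite{FS}, by contraction after small transients \cite{MST} and by weak contraction \cite{JCB}. Switching brings a new obstacle. Even if every mode shortens every displacement over every interval of time, fast switching can prevent convergence. The theory of weak common Lyapunov functions therefore uses dwell times or further conditions relating the modes \cite{He,BJ}. For polyhedral Lyapunov functions there is a nonsingularity test \cite{BG}. A PWSC system has no dwell time in general.

The purpose of this paper is to show that, for PWSC systems, the mode-by-mode test nevertheless survives. We replace the negative measure of \cite{BLR} by a nonpositive one, together with the absence of \emph{neutral arcs}: pieces of trajectory of a single mode, or of a limit of its time translates, along which some infinitesimal displacement has constant length. On compact sets and for bounded inputs we prove the following.
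\begin{itemize}
\item In every norm, convergence is exponential if the switching manifolds meet transversally. Other junctions are allowed if all modes but one have a uniformly negative measure there, or if the norm is polyhedral. The conclusion persists under small perturbations of the modes, which may make the measure positive (Theorem~\ref{thm:exp}).
\item In every norm and for arbitrary switching sets, convergence is uniform. The rate is $O(1/t)$ for quadratic norms and $O(t^{-1/\max\{p,2\}})$ for weighted $\ell^p$ norms, $1<p<\infty$ (Theorem~\ref{thm:gen}).
\item In $\R^n$, $n\ge2$, with the Euclidean norm, there are examples whose uniform rate is no better than $t^{-1-1/(2n-2)}$ (Theorem~\ref{thm:sharp}).
\end{itemize}
The weaker hypothesis has a price. Unlike \cite{BLR}, we need compactness and uniform continuity of the modes and their Jacobians, and our constants are not explicit.

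As for the method, we argue by contradiction using limiting equations, as in \cite{Ar}. This produces a displacement of constant length driven by a \emph{mixture} of modes, and the work consists in removing the mixture. At transversal junctions we use the fact that the switching function of a rank-one perturbation factorizes, an idea from Pyatnitskii's variational approach to absolute stability (see \cite{Ma}). At other junctions we use the fact that two trajectories at distance $\delta$ need a time of order $\delta$ to change the dynamics of their difference.

\section{Mathematical Preliminaries}
Fix a norm $|\cdot|$ on $\R^n$. We write $|\cdot|_*$ for the dual norm on row vectors, $\|\cdot\|$ for the induced matrix norm, and
\[
\mu(A)=\lim_{h\searrow0}\frac{\|I+hA\|-1}{h}
\]
for the matrix measure. It is convex and continuous, and the definition gives
\begin{equation}\label{eq:mu}
\ell Aw\le\mu(A)\ \text{ if } |\ell|_*=|w|=\ell w=1,
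\qquad
\frac{d}{dt}|w|\le\mu(A(t))|w|\ \text{ a.e. if }\dot w=A(t)w .
\end{equation}
The norm is \emph{quadratic} if it comes from an inner product. It is \emph{polyhedral} if $|w|=\max_{\ell\in\Lambda}\ell w$ for a finite set $\Lambda$. It is \emph{$q$-convex}, $q\ge2$, if there is $c>0$ such that $|(a+b)/2|\le1-c|a-b|^q$ whenever $|a|,|b|\le1$. For $1<p<\infty$, weighted $\ell^p$ norms are $q$-convex with $q=\max\{p,2\}$ \cite{Ha}.

As in \cite{RBS}, a set is \emph{$K$-reachable} if any two of its points $\xi,\zeta$ are joined within it by a $C^1$ curve $\gamma:[0,1]\to\R^n$ with $|\gamma'|\le K|\xi-\zeta|$.

Subintervals are always compact and of positive length. We often use the following fact, which is proved by treating the sets one after another.
\begin{itemize}
\item[(S)] Given finitely many closed subsets of an interval, there is a subinterval that each of them either contains or misses. In particular, if they cover the interval, one of them contains a subinterval. The same holds for rectangles.
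\end{itemize}

\subsection{Piecewise-smooth continuous systems}
\begin{definition}
Let $\cD\subseteq\R^n$ be open and covered by relatively closed regions $\cR_1,\dots,\cR_N$. Let the modes $F_i:\cD\times[0,\infty)\to\R^n$ be $C^1$ in $x$, with Jacobians $A_i=\partial F_i/\partial x$. Suppose that:
\begin{enumerate}
\item $F_i(x,t)=F_j(x,t)$ whenever $x\in\cR_i\cap\cR_j$;
\item $F_i$ and $A_i$ are bounded and uniformly continuous on $\cQ\times[0,\infty)$ for each compact $\cQ\subset\cD$.
\end{enumerate}
Put $f=F_i$ on $\cR_i$. The associated PWSC system is
\begin{equation}\label{eq:sys}
\dot x=f(x,t)+u(t),
\end{equation}
where the input $u$ is measurable with values in a fixed compact convex set $U$.
\end{definition}
In \cite{BLR}, $U=\{0\}$ and the regions are closures of open sets separated by smooth manifolds. We write $I(x)=\{i:x\in\cR_i\}$ for the set of active modes. Since the regions are closed, $I(z)\subseteq I(x)$ for all $z$ near $x$. We need a mean value formula of a standard kind (compare \cite{Sc}).

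\begin{lem}\label{lem:mv}
If the segment $[x,y]$ lies in $\cD$, then $f(x,t)-f(y,t)=B(x-y)$ for some $B$ in the convex hull $\mathcal B$ of $\{A_i(z,t):z\in[x,y],\ i\in I(z)\}$.
\end{lem}
{\bf Proof.} The function $\phi(r)=f(y+r(x-y),t)$ is continuous. If $r'$ is close to $r$, a mode active at $r'$ is also active at $r$. Hence all cluster values of $(\phi(r')-\phi(r))/(r'-r)$ as $r'\to r$ lie in the compact convex set $\mathcal B(x-y)$. For each row vector $\ell$, the Dini derivatives of $\ell\phi$, and therefore also $\ell(\phi(1)-\phi(0))$, are at most $\max_{B\in\mathcal B}\ell B(x-y)$. The claim follows by separation. \eop

In particular, $f$ is locally Lipschitz in $x$, and Carath\'eodory solutions of \eqref{eq:sys} exist locally and are unique.

\begin{definition}
A point $x\in\cD$ is \emph{regular} if it has a neighborhood $\mathcal N$ with $C^1$ functions $h_1,\dots,h_m$, $m\ge0$, that vanish at $x$ and have linearly independent gradients, such that each $\cR_i\cap\mathcal N$ is a (possibly empty) union of orthants $\{z\in\mathcal N:\pm h_1(z)\ge0,\dots,\pm h_m(z)\ge0\}$.
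\end{definition}
If the regions are cut out by $C^1$ hypersurfaces whose normals are independent wherever they meet, every point is regular. This is what we mean by transversal switching manifolds.

\subsection{Limiting modes and neutral arcs}
By the Arzel\`a--Ascoli theorem, every sequence $t_k\ge0$ has a subsequence along which all translates $F_i(x,t_k+t)$ and $A_i(x,t_k+t)$ converge locally uniformly on $\cD\times[0,1]$. We call the limits $\hat F_i$, with Jacobians $\hat A_i$, \emph{limiting modes}. They agree on the overlaps of the regions and define a field $\hat f$. For autonomous or periodic systems they are simply time translates of the $F_i$.

\begin{definition}
A matrix function $B(t)$ is \emph{neutral} on an interval $J$ if $\dot w=B(t)w$ has a solution with $|w|\equiv1$ on $J$. A \emph{neutral arc} of mode $i$ is an absolutely continuous curve $x:J\to\cR_i$, defined on a subinterval of $[0,1]$, such that for some limiting mode $\hat F_i$ we have $\dot x\in\hat F_i(x,t)+U$ a.e. and $\hat A_i(x(t),t)$ is neutral on $J$.
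\end{definition}
Our basic hypotheses concern each mode separately:
\begin{itemize}
\item[(H1)] $\mu(A_i(x,t))\le0$ for all $i$, $x\in\cR_i$ and $t\ge0$;
\item[(H2)] no mode has a neutral arc.
\end{itemize}
Hypothesis (H1) passes to limiting modes. Under (H1), hypothesis (H2) says that the transition matrix of each limiting mode, along any of its arcs in its own region, has norm less than one. It is thus a mode-by-mode form of contraction after a small transient \cite{MST}.

\section{Contraction with a Negative Measure: a reminder}
For comparison, we recall the main theorem of \cite{BLR} in its forward invariant form.

\begin{thm}[\cite{BLR}]\label{thm:old}
Consider a PWSC system $\dot x=f(x,t)$ with smooth switching manifolds and unique Carath\'eodory solutions, and let $\cC$ be $K$-reachable and forward invariant. If $\mu(A_i(x,t))\le-c<0$ on the closed region of each mode $i$, then solutions starting in $\cC$ satisfy $|x(t)-y(t)|\le Ke^{-c(t-t_0)}|x(t_0)-y(t_0)|$.
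\end{thm}

It is convenient to relax invariance slightly. Two solutions $x,y$ on $[t_0,\infty)$ with the same input are \emph{$K$-linked in $\cC$} if $x(t_0)$ and $y(t_0)$ belong to a $K$-reachable set $\cC_0$ such that all solutions starting in $\cC_0$ at time $t_0$, with that input, stay in $\cC$. If $\cC$ is $K$-reachable and forward invariant, we can take $\cC_0=\cC$.

\section{Contraction with a Nonpositive Measure}
In this section $\cC\subset\cD$ is compact. Fix $\delta_*>0$ such that the closed $2\delta_*$-neighborhood $\cQ$ of $\cC$ lies in $\cD$, and let $L=1+\max_i\sup_{\cQ\times[0,\infty)}\|A_i\|$. By Lemma~\ref{lem:mv} and \eqref{eq:mu}, under (H1) the distance between two solutions with the same input does not increase while the segment joining them lies in $\cD$. This applies if one of them stays in $\cC$ and their initial distance is at most $\delta_*$. The same is true for limiting systems.

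\subsection{Exponential convergence}
\begin{thm}\label{thm:exp}
Consider the PWSC system \eqref{eq:sys} and a compact set $\cC\subset\cD$. Suppose that:
\begin{enumerate}
\item hypotheses {\rm(H1)} and {\rm(H2)} hold;
\item either the norm is polyhedral, or at each non-regular point $x\in\cC$ all modes $i\in I(x)$, with at most one exception, satisfy $\sup_t\mu(A_i(x,t))<0$.
\end{enumerate}
Then there are $M,\lambda>0$, independent of $K$, $t_0$ and the input, such that any two solutions that are $K$-linked in $\cC$ satisfy
\begin{equation}\label{eq:exp}
|x(t)-y(t)|\le MKe^{-\lambda(t-t_0)}|x(t_0)-y(t_0)|,\qquad t\ge t_0 .
\end{equation}
Moreover, there is $\eta>0$ such that \eqref{eq:exp} also holds for every PWSC system with the same regions and input set whose modes and Jacobians are uniformly within $\eta$ of $F_i$ and $A_i$.
\end{thm}

The second assumption is void for transversal switching manifolds. Both assumptions follow from the inequality $\mu(A_i)\le-c$ of Theorem~\ref{thm:old}, whatever the regions. The proof uses two lemmas. The first describes a failure of contraction at small distances.

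\begin{lem}\label{lem:lim}
Assume {\rm(H1)}. Let $x_k,y_k:[t_k,t_k+1]\to\cC$ be solutions with a common input $u_k$ of a PWSC system with regions $\cR_i$ and input set $U$, whose modes and Jacobians tend uniformly to $F_i$ and $A_i$ as $k\to\infty$. Shift time to $[0,1]$, and put
\[
\delta_k=|x_k(0)-y_k(0)|>0,\qquad w_k=(x_k-y_k)/\delta_k .
\]
Suppose that $\delta_k\to0$ and $\liminf|w_k(1)|\ge1$. Then, along a subsequence, the shifted modes converge to limiting modes, and $y_k\to x$ and $w_k\to w$ uniformly, where $\dot x\in\hat f(x,t)+U$ and
\begin{equation}\label{eq:mix}
\dot w=\sum_{i\in I(x(t))}\theta_i(t)B_i(t)w\ \text{ a.e.},\qquad |w|\equiv1,\qquad B_i(t):=\hat A_i(x(t),t),
\end{equation}
for measurable weights $\theta_i\ge0$ with sum one.
\end{lem}
{\bf Proof.} For large $k$, Lemma~\ref{lem:mv} and Gronwall's inequality give $|w_k|\le e^L$ and $|\dot w_k|\le Le^L$. Pass to a subsequence along which the shifted modes, $y_k$ and $w_k$ converge uniformly on compact sets and $u_k$ converges weakly$^*$. The limiting input has values in $U$, so $\dot x\in\hat f(x,t)+U$. By Lemma~\ref{lem:mv}, for each row vector $\ell$ and each $t$,
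\[
\limsup_k\ell\dot w_k(t)\le\max_{i\in I(x(t))}\ell B_i(t)w(t).
\]
Integrate over subintervals, apply Fatou's lemma, and differentiate. Doing this for a countable dense set of $\ell$ shows that $\dot w$ lies a.e. in the convex hull of $\{B_iw:i\in I(x(t))\}$. Measurable selection gives the weights. By (H1), $|w|$ is nonincreasing. Since $|w(0)|=1\le|w(1)|$, it is constant. \eop

Because $\hat f=\hat F_i$ on the whole closed region $\cR_i$, the curve $x$ solves the equation of mode $i$ as long as it stays in $\cR_i$. Hence (H2) is contradicted as soon as we find
\begin{equation}\label{eq:goal}
\text{an index $i$ and a subinterval on which $x(t)\in\cR_i$ and $B_i$ is neutral.}
\end{equation}
The second lemma removes a mixture in one rank-one direction. The neutral solution it produces may differ from the given one.

\begin{lem}\label{lem:rank}
On $J=[a,b]$, let $B(t)$ be bounded and measurable, and let $\Delta(t)$ be continuous and of rank at most one, with $\mu(B)\le0$ and $\mu(B+\Delta)\le0$ a.e. If $B+\theta\Delta$ is neutral on $J$ for some measurable $\theta:J\to[0,1]$, then $B$ or $B+\Delta$ is neutral on a subinterval.
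\end{lem}
{\bf Proof.} Let $\dot w=(B+\theta\Delta)w$ with $|w|\equiv1$. Choose $\ell(b)$ with $|\ell(b)|_*=\ell(b)w(b)=1$, and solve $\dot\ell=-\ell(B+\theta\Delta)$ backwards. Then $\ell w\equiv1$. Forward transition matrices have norm at most one, so $|\ell|_*\le1$, and therefore $|\ell|_*\equiv1$. The function $s\mapsto\ell(t)w(s)$ has a maximum at $s=t$, which gives
\[
0=\ell\dot w=(1-\theta)\,\ell Bw+\theta\,\ell(B+\Delta)w\quad\text{a.e.}
\]
By \eqref{eq:mu}, both $\ell Bw$ and $\ell(B+\Delta)w$ are nonpositive. If the continuous function $\ell\Delta w$ is positive somewhere, then $\ell Bw<0$, and so $\theta=1$, a.e. on a subinterval. If it is negative somewhere, then $\theta=0$ a.e. on a subinterval. In both cases we are done.

Otherwise $\ell\Delta w\equiv0$. Since $\Delta$ has rank at most one, the closed sets $\{\Delta w=0\}$ and $\{\ell\Delta=0\}$ cover $J$. By (S), one of them contains a subinterval $[a',b']$. In the first case $\dot w=Bw$ there. In the second case $\dot\ell=-\ell B$, so $\ell(a')=\ell(b')\Phi$, where $\Phi$ is the transition matrix of $B$ from $a'$ to $b'$. Thus $\|\Phi\|=1$. Take a unit vector $v$ with $|\Phi v|=1$. The solution of $\dot z=Bz$ with $z(a')=v$ has nonincreasing norm, equal to one at both ends, so $B$ is neutral on $[a',b']$. \eop

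\noindent{\bf Proof (Theorem \ref{thm:exp}).} We claim that there are $\rho\in(0,1)$ and $\delta_0,\eta>0$ such that, for every $\eta$-perturbed system and any two solutions in $\cC$ on $[t,t+1]$ with the same input,
\begin{equation}\label{eq:step}
|x(t)-y(t)|\le\delta_0\quad\Longrightarrow\quad|x(t+1)-y(t+1)|\le\rho\,|x(t)-y(t)| .
\end{equation}
If not, Lemma~\ref{lem:lim} yields \eqref{eq:mix}. We derive \eqref{eq:goal} in each of three cases.

\emph{Case 1: $x(t)$ is regular for some $t$.} By (S), on a subinterval $J$ the curve stays in the neighborhood $\mathcal N$ of that point, and each $h_j(x(t))$ vanishes either identically or nowhere. Relabel the vanishing functions as $h_1,\dots,h_m$. The orthants containing $x(t)$ are then indexed by $\sigma\in\{0,1\}^m$, independently of $t\in J$. Each of them lies in an active region, and each active region contains one of them. Two modes whose regions contain the same orthant have the same Jacobian on it. Hence the active Jacobians are continuous matrices $B_\sigma(t)$, $\sigma\in\{0,1\}^m$.

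For fixed $t$, complete $h_1,\dots,h_m$ to a chart $\chi$ near $x(t)$. The $j$-th column of $B_\sigma(D\chi)^{-1}$ is a derivative of $\hat f(\chi^{-1}(\cdot),t)$ along the $j$-th coordinate axis. For $j\le m$ it is a one-sided derivative, which depends only on $\sigma_j$. For $j>m$ it does not depend on $\sigma$. Therefore
\[
B_\sigma(t)=B_{0}(t)+\sum_{j=1}^m\sigma_j\Delta_j(t),\qquad\operatorname{rank}\Delta_j(t)\le1 .
\]
The $\Delta_j$ are continuous, being differences of the $B_\sigma$. By \eqref{eq:mix}, the matrix $B_0+\sum_j\vartheta_j\Delta_j$ is neutral on $J$ for some measurable $\vartheta_j:J\to[0,1]$. Every matrix of this form is a convex combination of the $B_\sigma$, so its measure is nonpositive. Lemma~\ref{lem:rank} therefore lets us replace $\vartheta_1$ by a constant in $\{0,1\}$ on a subinterval, then $\vartheta_2$ on a smaller one, and so on. After $m$ steps we have \eqref{eq:goal}.

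\emph{Case 2: no $x(t)$ is regular, and the norm is not polyhedral.} By \eqref{eq:mu} and \eqref{eq:mix}, $\sum_i\theta_i\mu(B_i)\ge0$ a.e. Thus only modes with $\mu(B_i)=0$ carry weight. The closed sets $\{t:x(t)\in\cR_i,\ \mu(B_i(t))=0\}$ cover almost all of $[0,1]$, hence all of it. They are disjoint by the second assumption. On a subinterval contained in the $i$-th set we have $\theta_i=1$ a.e., which gives \eqref{eq:goal}.

\emph{Case 3: the norm is polyhedral.} By (S), the set $\Lambda_0=\{\ell\in\Lambda:\ell w(t)=1\}$ is constant on a subinterval. Let $E=\bigcap_{\ell\in\Lambda_0}\ker\ell$. For $\ell\in\Lambda_0$ we have $0=\ell\dot w=\sum_i\theta_i\ell B_iw$, and every term is nonpositive. Hence $B_iw\in E$ whenever $\theta_i>0$. By (S) again, there are an index $i$ and a smaller subinterval on which $x(t)\in\cR_i$ and $B_iw\in E$.

For small $z\in E$ and $\ell\in\Lambda_0$ we have $|w\pm z|=\ell(w\pm z)=1$. So \eqref{eq:mu} gives $\pm\ell B_iz\le0$, that is, $B_iE\subseteq E$. The affine space $w(t)+E$ does not depend on $t$, and it is therefore invariant under $\dot v=B_iv$. A solution starting at $w(t)$ keeps $\ell v=1$ for $\ell\in\Lambda_0$, and for a short time it keeps $\ell v<1$ for all other $\ell\in\Lambda$. This gives \eqref{eq:goal}.

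This proves \eqref{eq:step}. We may assume that $\eta\le1$ and $e^L\delta_0\le\delta_*$. Then solutions in $\cC$ at initial distance $d\le\delta_0$ are at distance at most $e^L\rho^{\lfloor t-t_0\rfloor}d$ at time $t$. For a $K$-linked pair, subdivide the connecting curve into pieces of length at most $\delta_0$, and add these bounds over consecutive division points. This gives \eqref{eq:exp} with $M=e^L/\rho$ and $\lambda=-\log\rho$. \eop

\subsection{Arbitrary switching sets}
At a general junction the mixture in \eqref{eq:mix} cannot be removed by an infinitesimal argument. Trajectories at a positive distance must still approach each other.

\begin{thm}\label{thm:gen}
Consider the PWSC system \eqref{eq:sys}, a compact set $\cC\subset\cD$ and $K\ge1$, and suppose that {\rm(H1)} and {\rm(H2)} hold. Then there is a function $\beta$ with $\beta(t)\to0$ as $t\to\infty$, independent of $t_0$ and the input, such that any two solutions that are $K$-linked in $\cC$ satisfy
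\[
|x(t)-y(t)|\le\min\{K|x(t_0)-y(t_0)|,\ \beta(t-t_0)\},\qquad t\ge t_0 .
\]
Moreover, for some constant $M$, one can take:
\begin{enumerate}
\item $\beta(t)=M(1+t)^{-1}$ if the norm is quadratic;
\item $\beta(t)=M(1+t)^{-1/q}$ if the norm is $q$-convex.
\end{enumerate}
\end{thm}
{\bf Proof.} The connecting curve can be divided into at most $1+K\operatorname{diam}(\cC)/\delta_*$ pieces of length at most $\delta_*$. Distances between solutions from consecutive division points do not increase, which gives the first bound. For the second, it suffices to treat two solutions in $\cC$ whose distance $d(t)$ is initially at most $\delta_*$.

\emph{Step 1: uniform convergence.} We show that for each $\varepsilon>0$ there is $\kappa_\varepsilon>0$ such that
\begin{equation}\label{eq:loss}
\varepsilon\le d(t)\le\delta_*\quad\Longrightarrow\quad d(t+1)\le d(t)-\kappa_\varepsilon .
\end{equation}
Otherwise, passing to the limit gives two solutions $x,y:[0,1]\to\cC$ of a limiting system, with a common input, at constant distance $d\in[\varepsilon,\delta_*]$. For $r\in[0,1]$, let $z(t,r)$ be the solution with that input starting at $y(0)+r(x(0)-y(0))$. It stays within $rd$ of $y(t)$, so it exists on $[0,1]$, and $|z(t,r)-z(t,r')|\le|r-r'|d$. Since $|z(t,1)-z(t,0)|=d$, the triangle inequality forces
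\begin{equation}\label{eq:iso}
|z(t,r)-z(t,r')|=|r-r'|d\qquad\text{for all }t,r,r' .
\end{equation}
By (S), $z$ maps some rectangle $[a,b]\times[r_1,r_2]$ into a single region $\cR_i$. On this rectangle, $z(t,r)$ is the image of $z(a,r)$ under the flow of mode $i$, which is $C^1$ in the initial state. Choose $r\in(r_1,r_2)$ at which the Lipschitz curve $z(a,\cdot)$ is differentiable. Then $d^{-1}\partial_rz(t,r)$ exists for all $t\in[a,b]$ and solves the variational equation of mode $i$. By \eqref{eq:iso} it has norm one, contrary to (H2). This proves \eqref{eq:loss}, and with it the existence of $\beta$.

\emph{Step 2: reduction of the rate estimates.} Put $\alpha=1$ in the quadratic case and $\alpha=q$ in the $q$-convex case. It suffices to find $\kappa>0$ such that
\begin{equation}\label{eq:rec}
d(t+1)\le d(t)-\kappa\,d(t)^{1+\alpha}\qquad\text{whenever }d(t)\le\delta_* ,
\end{equation}
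because this implies $d(t+1)^{-\alpha}\ge d(t)^{-\alpha}+\alpha\kappa$ for positive distances. Suppose that \eqref{eq:rec} fails for every $\kappa$. In the notation of Lemma~\ref{lem:lim}, we obtain pairs with
\begin{equation}\label{eq:small}
1-o(\delta_k^\alpha)\le|w_k(t)|\le1\qquad\text{on }[0,1].
\end{equation}
By \eqref{eq:loss}, $\delta_k\to0$, so that lemma applies. Write $f_k$ for the shifted field. All error terms below are uniform in $t\in[0,1]$.

Let $z_k$ be any solution with input $u_k$ that starts within $\delta_k$ of $y_k(0)$. The input cancels in the equation for $\phi_k=(z_k-y_k)/\delta_k$. Hence $\phi_k$ is $C^1$, with $|\phi_k|\le1$ and $|\dot\phi_k|\le L$. Moreover, for some constant $c_0$,
\begin{equation}\label{eq:mod}
|\dot\phi_k(t)-\dot\phi_k(s)|\le c_0|t-s|/\delta_k+o(1)\qquad\text{if }|t-s|\le\delta_k .
\end{equation}
The first term comes from the motion of $z_k$ and $y_k$, whose speeds are bounded. The second comes from Lemma~\ref{lem:mv} applied to $f_k(\cdot,t)-f_k(\cdot,s)$, together with uniform continuity of the Jacobians.

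If a sequence of $C^1$ functions $\phi_k$ satisfies \eqref{eq:mod} and has oscillation $o(\delta_k)$ on $[0,1]$, then
\begin{equation}\label{eq:landau}
\sup_t|\dot\phi_k(t)|\to0 .
\end{equation}
Indeed, averaging $\dot\phi_k$ over an interval of length $h\delta_k$ containing $t$ gives $|\dot\phi_k(t)|\le c_0h+o(1)$ for each fixed $h\in(0,1]$.

\emph{Step 3: the field is almost affine between the two solutions.} For each $r\in\{0,\frac1N,\dots,1\}$ we find points $z_{k,r}(t)$ such that
\begin{equation}\label{eq:aff}
\frac{z_{k,r}-y_k}{\delta_k}=rw_k+o(1),\qquad
\frac{f_k(z_{k,r},t)-f_k(y_k,t)}{\delta_k}=r\dot w_k+o(1).
\end{equation}
For $r=0$ and $r=1$ take $y_k$ and $x_k$. Now let $0<r<1$.

In the $q$-convex case, let $z_{k,r}$ be the solution starting at $y_k(0)+r\delta_kw_k(0)$, and put $Z=(z_{k,r}-y_k)/\delta_k$. The vectors $a=Z/r$ and $b=(w_k-Z)/(1-r)$ have norm at most one. Hence
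\[
|w_k|=|ra+(1-r)b|\le1-2c\min\{r,1-r\}\,|a-b|^q .
\]
By \eqref{eq:small}, $Z-rw_k=r(1-r)(a-b)=o(\delta_k)$. Applying \eqref{eq:landau} to $Z-rw_k$ gives \eqref{eq:aff}.

In the quadratic case, take $z_{k,r}=y_k+r\delta_kw_k$. The function $|w_k|^2/2$ satisfies \eqref{eq:mod} and has oscillation $o(\delta_k)$. Hence $D_k:=-\langle w_k,\dot w_k\rangle\ge0$ tends to zero uniformly. We now use a form of Minty's argument for monotone maps \cite{Mi}. Fix $k$ and $t$, and write $g=f_k(\cdot,t)$, $z=z_{k,r}(t)$ and $\bar g=(1-r)g(y_k)+rg(x_k)$. For every $v$ within $2\delta_*$ of $y_k$, Lemma~\ref{lem:mv} and (H1) give
\begin{align*}
0&\ge(1-r)\langle g(v)-g(y_k),v-y_k\rangle+r\langle g(v)-g(x_k),v-x_k\rangle\\
&=\langle g(v)-\bar g,v-z\rangle-r(1-r)\delta_k^2D_k .
\end{align*}
Choose $v=z+(g(z)-\bar g)/(2L)$, which is within $2\delta_k$ of $y_k$. Since $g$ is $L$-Lipschitz there, $\langle g(v)-\bar g,v-z\rangle\ge|g(z)-\bar g|^2/(4L)$. Thus $|g(z)-\bar g|\le\delta_k\sqrt{LD_k}$, which gives \eqref{eq:aff}.

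\emph{Step 4: a single mode drives the limit.} At each time, two of the $N+1$ points $z_{k,r}(t)$ lie in the same region $\cR_i$, where $i=i(k,t)$. Subtract their relations \eqref{eq:aff} and linearize mode $i$. The two values of $r$ differ by at least $1/N$, so
\begin{equation}\label{eq:near}
\dot w_k(t)=B_{i(k,t)}(t)w(t)+o(1).
\end{equation}
By (S), choose a subinterval $J$ on which $I(x(t))$ is a constant set $I$ and each equality $B_iw=B_jw$ holds either identically or nowhere. For large $k$ we have $i(k,t)\in I$ on $J$, since $x(J)$ has positive distance from the other regions. The distinct curves among $B_iw$, $i\in I$, are uniformly separated on $J$, and $\dot w_k$ is continuous. So by \eqref{eq:near}, $\dot w_k$ follows a single one of these curves throughout $J$. Along a subsequence it is the same curve for all $k$. Then $\dot w=B_iw$ on $J$ for some $i\in I$. This is \eqref{eq:goal}, and the contradiction proves \eqref{eq:rec}. \eop

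\subsection{Optimality of the rate}
The next result shows that the second assumption of Theorem~\ref{thm:exp} cannot be deleted, even in the plane. It also shows that the exponent $1$ in Theorem~\ref{thm:gen} cannot be replaced by a larger number independent of the dimension.

\begin{thm}\label{thm:sharp}
For each $n\ge2$ there are a continuous piecewise linear field $g$ on $\R^n$, satisfying {\rm(H1)} and {\rm(H2)} in the Euclidean norm, a bounded continuous input $u$, and a forward invariant ball for $\dot x=g(x)+u(t)$, with the following property. For some $c>0$, $t_k\ge0$ and $T_k\to\infty$, there are solutions $x_k,y_k$ starting in the ball at time $t_k$ such that
\[
|x_k(t_k+T_k)-y_k(t_k+T_k)|\ge c\,T_k^{-1-\frac1{2n-2}} .
\]
\end{thm}
{\bf Proof.} \emph{The field.} Let $e_1,\dots,e_n$ be the standard basis, and put
\[
\Omega=\sum_{j<n}(e_{j+1}e_j^T-e_je_{j+1}^T),\qquad
\cV=\{e_j:j<n\}\cup\{e_j\pm e_l:j<l<n\}.
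\]
Define $s:\R^n\to\R^n$ by $s_j(x)=\frac12(|x_j+x_n|-|x_j-x_n|)$, and let $\psi(b,b')=\sgn(b)\max\{|b|-|b'|,0\}$. For a large constant $G$ and $\gamma=G(1+\#\cV)/2$, set
\[
g(x)=\Omega s(x)-G\sum_{a\in\cV}\psi(a^Tx,x_n)\,a-\gamma x_ne_n .
\]
This field is continuous. It is linear on each cell cut out by the hyperplanes $x_n=0$ and $a^Tx=\pm x_n$, $a\in\cV$. On an open cell, let $\cV_0=\{a\in\cV:|a^Tx|>|x_n|\}$. The Jacobian there is
\[
A=\Omega\,Ds-G\sum_{a\in\cV_0}a(a\pm e_n)^T-\gamma e_ne_n^T ,
\]
with signs depending on $a$ and on the cell. Since $|(a^Tv)v_n|\le\frac12(a^Tv)^2+\frac12v_n^2$, we get
\begin{equation}\label{eq:form}
v^TAv\le v^T\Omega\,Ds\,v-\frac G2\Big(v_n^2+\sum_{a\in\cV_0}(a^Tv)^2\Big).
\end{equation}

Suppose first that $|x_l|>|x_n|$ on the cell for some $l<n$. Then $\cV_0$ contains $e_l$ and, for every other $j<n$, one of $e_j\pm e_l$ up to sign. The bracket in \eqref{eq:form} is positive definite, so $\mu(A)<0$ when $G$ is large.

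On the remaining cells $s(x)=\sgn(x_n)x$, so the first term on the right of \eqref{eq:form} vanishes and $\mu(A)\le0$. A solution of $\dot v=Av$ with constant norm has $v_n=0$ and $a^Tv=0$ for $a\in\cV_0$. It therefore solves $\dot v=\pm\Omega v$ with $v_n\equiv0$, which successively gives $v_{n-1}\equiv\dots\equiv v_1\equiv0$. Thus (H1) and (H2) hold, for any input set.

On the closures of the latter cells, $x_n\ne0$ unless $x=0$. Hence $x^Tg(x)<0$ for all $x\ne0$. By homogeneity, all sufficiently large balls centered at the origin are forward invariant for a given bounded input.

\emph{The input.} On the two cones $\max_{j<n}|x_j|\le\pm x_n/2$ we have $g(x)=A_\pm x$, where
\[
A_\pm=\pm\Omega-\gamma e_ne_n^T,\qquad A_-=A_+^T .
\]
For small $\tau\in(0,1]$, let $y(t)=\tau\sin(t/\tau)e_n$ and $u=\dot y-g(y)$. Then $|u|\le1+L_g$, where $L_g$ is the Lipschitz constant of $g$. Put $\delta=\tau^{2n-1}$ and $P=e^{\pi\tau A_+}$. Since $A_+$ is tridiagonal, $e_n^Te^{tA_+}e_1=O(t^{n-1})$. Therefore, with $c_1$ independent of $\tau$,
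\[
\|P\|^2\ge|Pe_1|^2=1-2\gamma\int_0^{\pi\tau}(e_n^Te^{tA_+}e_1)^2\,dt\ge1-c_1\delta .
\]
(This is the short-time behavior described by the hypocoercivity index of \cite{AAC}.) Let $v$ be a unit eigenvector of $P^TP$ with eigenvalue $\|P\|^2$, and let $x$ be the solution with $x(0)=\delta v$. Then $|x-y|\le\delta$ at all later times.

Compare $x-y$ with the solution of $\dot z=A_{\sgn y_n(t)}z$, $z(0)=\delta v$. After $m$ periods of $y$ we have $z=(P^TP)^m\delta v$, so $|z|\ge\delta(1-c_1m\delta)$. Whenever $|y_n|\ge3\delta$, the points $x$ and $y$ lie in the same cone, and $x-y$ satisfies the same equation as $z$. The remaining times have measure at most $6\pi\delta$ per period, and at those times the error in the equation is at most $2L_g\delta$. The transition matrices of the linear system have norm at most one. Hence, after $m$ periods,
\[
|x-y|\ge\delta\big(1-(c_1+12\pi L_g)m\delta\big).
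\]
Take $m=\lfloor c_2/\delta\rfloor$ with $c_2=1/(2c_1+24\pi L_g)$. For small $\tau$, the elapsed time $T=2\pi\tau m$ is at least $\pi c_2\tau^{-(2n-2)}$, and
\[
|x(T)-y(T)|\ge\tfrac12\tau^{2n-1}\ge\tfrac12(\pi c_2/T)^{\frac{2n-1}{2n-2}} .
\]
Finally, concatenate such blocks with $\tau_k\to0$, and let $t_k$ be the start of the $k$-th block. At each junction $y=0$ and $\dot y=e_n$, so the resulting input is continuous and bounded. \eop

\subsection*{Remarks}
\begin{itemize}
\item Hypothesis (H2) cannot be replaced by exponential stability of each mode. On $\R$, let $f=-a(t)x$ for $x\ge0$ and $f=-b(t)x$ for $x\le0$, where $a=\max\{0,-\frac12-\sin t\}$ and $b=\max\{0,\sin t-\frac12\}$. Both modes are exponentially stable and (H1) holds. Yet for $u=\cos t$, every function $\sin t+d$ with $|d|\le\frac12$ is a solution.

\item Continuity cannot be replaced by the jump condition of \cite{FHB}, which asks that $\mu((F^+-F^-)\nabla h)=0$ on the switching manifold $h=0$. The Filippov system $\dot x_1=x_2$, $\dot x_2=-x_1-x_2-\sgn x_2$ satisfies this condition, (H1) and (H2) in the Euclidean norm. All points of $[-1,1]\times\{0\}$ are equilibria.

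\item In \cite{BLR}, state-dependent and time-dependent switching obey the same criterion. Under (H1) and (H2) they do not. For the matrices $A_\pm$ above,
\[
e^{\tau A_+/2}e^{\tau A_-}e^{\tau A_+/2}=e^{\tau(A_++A_-)}+O(\tau^3),\qquad(A_++A_-)e_1=0 .
\]
Concatenate these blocks with $\tau_k=\varepsilon/k$. The signal has finitely many switches in each bounded interval. The blocks are nonexpansive, so at the end of each block the solution from $e_1$ is within $O(\varepsilon^3)$ of $e_1$. For small $\varepsilon$ it does not tend to zero.
\end{itemize}

\section{Applications}
\subsection{Continuous piecewise affine systems}
Consider a continuous field on $\R^n$ given by $g(x)=A_ix+b_i$ on finitely many polyhedra with nonempty interior. By \cite{PPWN}, the system $\dot x=g(x)+u(t)$ is exponentially convergent if $A_i^TP+PA_i<0$ for a common $P>0$. We can now decide the case $A_i^TP+PA_i\le0$.

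\begin{cor}
Suppose that $\mu(A_i)\le0$ for all $i$, in a common quadratic or polyhedral norm. Then the following are equivalent:
\begin{enumerate}
\item every $A_i$ is Hurwitz;
\item for every bounded measurable input, all solutions of $\dot x=g(x)+u(t)$ converge towards each other.
\end{enumerate}
In this case all solutions are bounded, and the distance between any two with the same input is $O(1/t)$. It decays exponentially if the norm is polyhedral or every point is regular.
\end{cor}
{\bf Proof.} If $A_i$ is not Hurwitz, it has an eigenvalue on the imaginary axis. Choose a constant input that makes an interior point of its region an equilibrium. There are then other constant or periodic solutions nearby, and they do not approach it.

Conversely, let all $A_i$ be Hurwitz. If $w=e^{tA_i}w_0$ had norm one on an interval, then $|w|^2$ in the quadratic case, or some $\ell w$ in the polyhedral case, would equal one on a subinterval. By analyticity it would equal one for all $t$, which is impossible. So (H2) holds.

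To prove boundedness, recall that each component of $g$ is a finite maximum of finite minima of affine functions \cite{Ov}. Deleting their constant terms gives a continuous, positively homogeneous field $g_\infty$ with $\sup|g-g_\infty|<\infty$. Since $g_\infty(x)=\lim_{r\to\infty}g(rx)/r$ is one of the vectors $A_ix$, this field is PWSC with regions $\{x:g_\infty(x)=A_ix\}$. Its flow is nonexpansive and fixes the origin. By Theorem~\ref{thm:gen} on the unit ball and by homogeneity, this flow at least halves all norms in some time $T$. Comparing with it gives
\[
|x(t+T)|\le\tfrac12|x(t)|+T\big(\sup|g-g_\infty|+\sup|u|\big).
\]
Thus solutions starting in a ball remain in a larger ball, in which they are $1$-linked. Theorems~\ref{thm:exp} and~\ref{thm:gen} complete the proof. \eop

The corollary does not follow from Theorem~\ref{thm:old} by a better choice of norm. For the field of Theorem~\ref{thm:sharp}, $A_++A_-$ is singular, so no measure is negative on both $A_+$ and $A_-$.

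\subsection{An oscillator with asymmetric damping}
Consider
\[
\dot x_1=x_2,\qquad\dot x_2=-x_1-\varphi(x_2)+\sin t,\qquad
\varphi(s)=\begin{cases}s,&s\ge0,\\ s-a\tanh s,&s\le0.\end{cases}
\]
This is a Hurwitz linear system with a bounded perturbation. Solutions starting in a ball therefore remain in a larger ball, uniformly for $a$ near $1$. For $a=1$, the Jacobian of the second mode has eigenvalues $\pm\mathrm i$ on the line $x_2=0$. Every compact forward invariant set meets this line, so Theorem~\ref{thm:old} does not apply on it in any norm.

In the Euclidean norm, the variational equation gives $\frac{d}{dt}|w|^2=-2\varphi'(x_2)w_2^2$, so (H1) holds for $a=1$. If the slope $\varphi'$ of a mode were positive at some point of a neutral arc, then $w_2$, and hence $w_1$, would vanish nearby. A neutral arc must therefore have $x_2\equiv0$. Then $x_1$ would be both constant and a translate of $\sin t$, which is impossible. So (H2) holds with $U=\{0\}$.

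Every point is regular, and Theorem~\ref{thm:exp} gives \eqref{eq:exp} on each ball of initial conditions. For a given ball, the estimate persists when $a$ is slightly larger than $1$, although the damping is then negative for small negative $x_2$.

\section{Conclusions}
On compact sets, and for bounded inputs and uniformly continuous data, the mode-by-mode contraction test for PWSC systems does not need a negative matrix measure. A nonpositive measure and the absence of neutral arcs give uniform convergence in every norm. The rate depends on the junctions between regions. It is exponential when they are transversal. In general it is $O(1/t)$ for quadratic norms, and this exponent is the best one valid in all dimensions.

We have not determined the best exponent in a fixed dimension or for non-quadratic norms. Explicit values for the constants in Theorem~\ref{thm:exp} also remain to be found.

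\end{document}
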